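\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{prop}[definition]{Proposition}
\newtheorem{cor}[definition]{Corollary}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\fl}{\mathfrak{l}}
\newcommand{\muG}{\mu^{\rm Gin}}

\begin{document}

\title[Lyapunov exponents of products of Wigner matrices]{\sc Lyapunov exponents of products of Wigner matrices with regular entries: universality at every index and expansion to all orders}
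\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Products of random matrices, Wigner matrices, Lyapunov exponents, universality, hard edge, cumulant expansion.}

\begin{abstract}
We determine all Lyapunov exponents $\mu_1\le\dots\le\mu_N$ of products of independent real or complex $N\times N$ matrices with i.i.d.\ entries, to every order in $1/N$. The entries are assumed to be sub-Gaussian, to have the mean and covariance of a standard Gaussian, and to have a bounded density that is bounded below on some open set. Uniformly in $1\le j\le N$, the exponent $\mu_j$ equals its value for Ginibre matrices plus $-\kappa_4(N-j)/(2N^2)+\mathcal O(N^{-2})$, where $\kappa_4$ is the fourth cumulant. For these entries this proves the Lyapunov universality proposed by Akemann, G\"otze and Neuschel for large $j$, extends it down to $j=1$, and gives its exact rate. Every further correction is a polynomial in $j/N$ and in the cumulants, so that the Gaussian digamma term is the only one that is singular at the hard edge. We also show that the mean increments of the QR iteration reach the whole Lyapunov spectrum with precision $\mathcal O(N^{-n})$ after $n+1$ factors.
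\end{abstract}

\maketitle

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction and Main Results}

The Lyapunov exponents of a product of random matrices measure the exponential growth of its singular values. They exist under very weak conditions \cite{Viana}, but they can rarely be computed, because they are averages over a stationary distribution of subspaces which is itself unknown. Invariant ensembles are the main exception, as there this distribution is uniform. For Wigner matrices, by which we mean here square matrices with i.i.d.\ entries and no symmetry constraint, the invariance is lost. One would like to know how much of the Gaussian answer remains.

Let $X_1,X_2,\ldots$ be independent Wigner matrices of size $N\times N$, whose entries are copies of a real ($\beta=1$) or complex ($\beta=2$) random variable $\xi$. Writing $s_1\le\dots\le s_N$ for the singular values, the Lyapunov exponents are the almost sure limits
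\begin{equation}
\mu_j=\lim_{M\to\infty}\frac1M\log s_j(X_M\cdots X_1),\qquad j=1,\ldots,N .
\end{equation}
For Ginibre matrices, with standard Gaussian entries, Newman \cite{Newman} and Forrester \cite{Forrester} found
\begin{equation}\label{gin}
\muG_j=\frac12\left(\Psi\Big(\frac{\beta j}{2}\Big)+\log\frac2\beta\right),
\end{equation}
with $\Psi$ the digamma function. Akemann, G\"otze and Neuschel \cite{AGN} showed that the average characteristic polynomial of the hermitised product depends only on the first two moments of the entries. For unit variance its $j$th zero, rescaled like a Lyapunov exponent, tends to $\frac12\log j$ as $M\to\infty$. This is within $\mathcal O(1/j)$ of \eqref{gin}, which led them to propose that $\mu_j$ itself is universal for large $j$.

Earlier results for non-Gaussian entries concern the extreme exponents or the global density. The largest exponent was studied by Cohen and Newman \cite{CN}, and the limiting density, the triangle law, by Isopi and Newman \cite{IN}. Nguyen \cite{Nguyen} gave quantitative estimates for the two largest exponents and for the smallest one. The closest result is due to Hanin and Jiang \cite{HJ}. Assuming a bounded density and a finite fourth moment, they determine the sum of the $k$ largest exponents up to $\mathcal O(1+\log k)$, and they leave the finer behaviour open. For comparison, the distance between neighbouring exponents in \eqref{gin} is of order $1/j$. We refer to \cite{ABK,LWW} for the double scaling limit of Ginibre products, and to \cite{Drogin} for quantitative estimates on stationary measures in a different, transfer matrix model.

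Some regularity is needed for the question to make sense. If $\xi$ has an atom, then $X_1$ has rank at most one with positive probability, and $\mu_j=-\infty$ for all $j<N$. We work with the following class.

\begin{definition}\label{reg}
The variable $\xi$ is called regular if
\begin{itemize}
\item[(i)] $\E\xi=0$, $\E|\xi|^2=1$, and $\E\xi^2=0$ in the complex case;
\item[(ii)] $\E\exp(c|\xi|^2)<\infty$ for some $c>0$;
\item[(iii)] $\xi$ has a bounded density on $\R$, respectively $\mathbb C$, which is bounded away from zero on some non-empty open set.
\end{itemize}
\end{definition}

The density need not be smooth or symmetric. The uniform distributions on an interval and on a disc are examples. We write $\kappa_4=\E|\xi|^4-1-2/\beta$ for the fourth cumulant.

\begin{theorem}\label{main}
Let $\xi$ be regular. There are polynomials $p_1,p_2,\ldots$ such that for every $n\ge1$, as $N\to\infty$ and uniformly in $1\le j\le N$,
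\begin{equation}\label{expansion}
\mu_j=\muG_j+\sum_{r=1}^{n}\frac{1}{N^r}\,p_r\Big(\frac jN\Big)+\mathcal O\big(N^{-n-1}\big).
\end{equation}
The coefficients of $p_r$ are polynomials in the cumulants of $\xi$, which depend only on $r$ and $\beta$. For both values of $\beta$,
\begin{equation}\label{p1}
p_1(x)=-\frac{\kappa_4}{2}\,(1-x).
\end{equation}
If the moments of $\xi$ up to order $2n$ are Gaussian, then $p_r=0$ for all $r<n$.
\end{theorem}

In particular $\max_j|\mu_j-\muG_j|=\mathcal O(1/N)$, and this rate is exact when $\kappa_4\ne0$. Universality is thus not confined to large $j$. For instance, the smallest exponent of real matrices is
\[
\mu_1=-\frac{\gamma_{\rm E}+\log2}{2}-\frac{\kappa_4}{2N}+\mathcal O(N^{-2}),
\]
where $\gamma_{\rm E}$ is Euler's constant. Inserting $\Psi(x)=\log x-1/(2x)+\mathcal O(x^{-2})$ into \eqref{expansion}, or taking differences in $j$, we obtain the following.

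\begin{cor}
For regular $\xi$, uniformly in $j\le N$ and $j<N$ respectively,
\begin{align}
\mu_j-\frac12\log j&=-\frac1{2\beta j}-\frac{\kappa_4}{2N}\Big(1-\frac jN\Big)+\mathcal O(j^{-2}),\label{zeros}\\
\mu_{j+1}-\mu_j&=\muG_{j+1}-\muG_j+\frac{\kappa_4}{2N^2}+\mathcal O(N^{-3}).\label{gaps}
\end{align}
\end{cor}

Eq.~\eqref{zeros} gives the offset between the $j$th exponent and the $j$th rescaled zero of \cite{AGN}. In the bulk the shift by the fourth cumulant is comparable to the spacing. Nevertheless, by \eqref{gaps} every single gap is universal up to a relative error $\mathcal O(1/N)$. A related correction of order $\kappa_4/N$ was found by Edelman, Guionnet and P\'ech\'e \cite{EGP} for the smallest singular value of one complex matrix with a Gaussian component.

The expansion is already visible in short products. Fix an orthogonal, respectively unitary, matrix $O$. Let $X_M\cdots X_1O=Q_MR_M$ be the QR decomposition with positive diagonal, $R_0=I_N$, and consider the mean increments
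\begin{equation}
\mu_j^{[M]}=\E\log\frac{(R_M)_{kk}}{(R_{M-1})_{kk}},\qquad k=N+1-j .
\end{equation}

\begin{theorem}\label{finiteM}
Let $\xi$ be regular and $n\ge1$. As $N\to\infty$, uniformly in $j$, in $O$ and in $M>n$,
\[
\mu_j^{[M]}=\mu_j+\mathcal O(N^{-n}).
\]
\end{theorem}

Thus each additional factor gains a power of $N$, although most Lyapunov gaps are only of order $1/N$.

Let us describe the proof. The sum of the $k$ largest exponents is the mean logarithmic volume growth of a random $k$-dimensional subspace under one factor. For $k$ near $N$ this is a hard edge quantity, whose higher derivatives with respect to the matrix elements are not even integrable. We avoid computing any hard edge statistics. The volume growth is invariant under rotations from the left, and it changes by a constant under linear maps of the subspace. Together with the cumulant expansion, these two symmetries give a closed linear system for its averaged derivatives. The system can be solved by iteration, and its coefficients are polynomial in $k$. The same system describes the image subspace, which allows us to pass from one factor to many.

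Section~\ref{sec2} provides the a priori estimate needed for the iteration, Section~\ref{sec3} solves the system, and Section~\ref{sec4} proves the theorems for real entries. Section~\ref{sec5} treats complex entries. The procedure computes each $p_r$ in finitely many steps, but we evaluate only $p_1$, and we make no claim about convergence of the series.

Several of the tools are borrowed. The cumulant expansion is used as in \cite{KKP}, and Haar averages as in \cite{CS}. Infinitesimal rotations appear in Stein's method in \cite{Meckes}. Lemma~\ref{resolvent} is a crude version of the Schur complement argument for hard edge local laws, cf.\ \cite{CMS}. Lemma~\ref{gap} follows a potential through rank-one updates in the spirit of \cite{SV}, and the splitting of the entry distribution in Lemma~\ref{shift} is taken from \cite{BC}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Dependence on finitely many matrix elements}\label{sec2}

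Until Section~\ref{sec5} the entries are real. Let $W$ be a Wigner matrix with regular entries, let $G$ be an independent Ginibre matrix, and put
\begin{equation}\label{interp}
X=sW+\sqrt{1-s^2}\,G,\qquad 0\le s\le1 .
\end{equation}
The entries $x_{ia}$ of $X$ are regular, with constants independent of $s$. For the lower bound in (iii), note that the law of $\xi$ dominates a multiple of a uniform law, for which the claim is clear. We write $x_i\in\R^N$ for the $i$th row of $X$.

Fix $1\le k\le N$ and an $N\times k$ matrix $U$ with orthonormal columns, and let $\Pi=UU^T$. We define
\begin{equation}
f(X)=\tfrac12\log\det(U^TX^TXU),\qquad \Omega(X)=\text{the orthogonal projection onto }(\ran XU)^\perp .
\end{equation}
An \emph{observable} $F$ is either $f$ or a monomial in the entries of $\Omega$.

Constants $C,c$ may depend on the law of $\xi$ and on fixed parameters such as degrees and orders of expansion. They never depend on $N,k,U,s$, and $N$ is always large. A quantity is \emph{negligible} if it is $\mathcal O(N^{-A})$ for every $A$. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has negligible probability. We write $a\prec b$ if $|a|\le N^\gamma b$ w.o.p.\ for every $\gamma>0$. Finally,
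\[
\ell=\log^2N,\qquad \varepsilon=N^{-2/5}.
\]

For a unit vector $v$ the density of $x_i\cdot v$ is at most $C\sqrt N$. The squared Hilbert--Schmidt norm of an inverse matrix is the sum of the inverse squared distances of each row to the span of the others. Hence
\begin{equation}\label{small}
\PP(\|X^{-1}\|>u)\le CN^2/u ,
\end{equation}
and the same holds for any $k\times k$ submatrix of $XU$. Since $|f|\le N\log\max(\|X\|,\|X^{-1}\|)$, the event $|f|>N^2$ has negligible probability and contributes negligibly to $\E f^2$.

The aim of this section is the following estimate. It holds for all $k$, including $k=N$.

\begin{prop}\label{apriori}
Let $F$ be an observable, let $\Lambda$ be a set of boundedly many matrix positions, and let $d\ge0$ be fixed. There is a polynomial $\phi_d$ of degree less than $d$, with $\phi_0=0$, such that
\[
\big\|\E[F\,|\,X_\Lambda]-\phi_d(X_\Lambda)\big\|_{L^2}\le CN^3\varepsilon^d .
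\]
\end{prop}

We prepare the proof with three lemmas. The Hanson--Wright inequality \cite{RV} gives, for a fixed matrix $0\le B\le I$ and $u>0$,
\begin{equation}\label{HW}
\PP\big(|x_i^TBx_i-\tr B|>u\big)\le2\exp\big(-c\min(u,u^2/\tr B)\big).
\end{equation}

\begin{lemma}\label{resolvent}
Let $Y$ consist of $m$ rows of $XU$, and let $\tau(t)=\tr t(Y^TY+t)^{-1}$. The following statements hold w.o.p.
\begin{itemize}
\item[(a)] If $m\ge k$, then $\tau(t)\le C(\ell+\sqrt{Nt})$ for all $0<t\le N$.
\item[(b)] If $m\ge N/2$, $J\ge20(|m-k|+\ell)$ and $t=J^2/N$, then the diagonal entries of $t(YY^T+t)^{-1}$ are at most $CJ/N$.
\item[(c)] If $J\ge20(N-m+\ell)$ and $t=J^2/N$, then the diagonal entries of $U(Y^TY+t)^{-1}U^T$ are at most $C/J$.
\end{itemize}
\end{lemma}

\begin{proof}
Fix $t$ and put $\cK=t(YY^T+t)^{-1}$, so that $\tr\cK=m-k+\tau$. Let $y_i$ be the $i$th row of $Y$ and $Y_{(i)}$ the matrix without it. Then
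\[
\cK_{ii}=\frac{t}{t+q_i},\qquad q_i=y_i^T\,t(Y_{(i)}^TY_{(i)}+t)^{-1}y_i .
\]
Removing a row changes $\tau$ by at most one. By \eqref{HW}, w.o.p.\ $\tau/2-\ell\le q_i\le2\tau+\ell$ for all $i$. Therefore
\begin{equation}\label{Kii}
\frac{t}{3(t+\tau)}\le\cK_{ii}\le\frac{4t}{t+\tau}\qquad\text{if }t+\tau\ge4\ell .
\end{equation}

If $m\ge k$, then either $\tau\le4\ell$ or $\tau\le\tr\cK\le4Nt/\tau$. Applying this on a dyadic grid in $[1/N,N]$ and using that $\tau$ is increasing gives (a).

In case (b), the inequality $t+\tau<4\ell$ would imply $\tr\cK\ge mt/(9\ell)>J$, contradicting $\tr\cK\le|m-k|+4\ell$. So \eqref{Kii} applies. If $\tau\ge J$ it gives $\cK_{ii}\le4J/N$. If $\tau<J$ it gives $\cK_{ii}\le12\tr\cK/m\le48J/N$.

For (c) write $Y=X'U$, where $X'$ consists of $m$ rows of $X$. We have
\[
U(Y^TY+t)^{-1}U^T\le(X'^TX'+t)^{-1}.
\]
Now apply (b) to the $N\times m$ matrix $X'^T$, which is $X^T$ times a coordinate frame.
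\end{proof}

\begin{lemma}\label{gap}
Let $Y$ consist of $k+\nu$ rows of $XU$, where $\nu\ge\frac12N^{1/20}$. Then $\|(Y^TY)^{-1}\|\prec N/\nu^2$.
\end{lemma}

\begin{proof}
Fix $0<\gamma<1/40$ and an integer $p\ge1/\gamma$. Start with $k$ rows and add the others one at a time. Let $B$ be the current inverse Gram matrix and $b=(\tr B^p)^{1/p}\ge\|B\|$. Initially $b\le e^{\ell}$ w.o.p., by \eqref{small}. Adding a row $y$ replaces $B$ by
\[
B'=B-\frac{Byy^TB}{1+y^TBy},
\]
so that $b$ never increases. Jensen's inequality in an eigenbasis of $B'$ shows $\tr B'^p\le\tr(B'B^{p-1})$, that is,
\begin{equation}\label{decrease}
\tr B'^p\le b^p-\frac{y^TB^{p+1}y}{1+y^TBy}.
\end{equation}
Call the step successful if $y^TB^{p+1}y\ge\frac12\tr B^{p+1}$ and $y^TBy\le C\tr B$. By the Paley--Zygmund and Markov inequalities each step is successful with conditional probability at least $c$. Hence w.o.p.\ there are at least $c\nu/2$ successful steps.

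H\"older's inequality gives $\tr B^{p+1}\ge N^{-\gamma}b^{p+1}$. As long as $b\ge N^{1+4\gamma}/\nu^2$, Lemma~\ref{resolvent}(a) gives
\[
1+\tr B\le1+2b\,\tau(1/b)\le Cb\big(\ell+\sqrt{N/b}\big)\le Cb\,\nu N^{-2\gamma}.
\]
By \eqref{decrease}, a successful step then multiplies $b^p$ by at most $1-cN^\gamma/\nu$. If $b$ stayed above $N^{1+4\gamma}/\nu^2\ge1/N$, its final value would be at most $\exp(\ell-cN^\gamma)$, a contradiction.
\end{proof}

At the hard edge we will move derivatives from the observable to the distribution of a few rows. By Definition~\ref{reg}(iii), the law of an entry is a mixture in which a density $\varphi$ has a fixed weight $c_0>0$. Here $\varphi$ is a translate of a fixed dilate of the normalised bump $\exp(-1/(1-x^2))$, $|x|<1$. All ratios $\varphi^{(m)}/\varphi$, $m\ge1$, have mean zero and finite variance under $\varphi$. The \emph{mask} of a row is the diagonal $0$--$1$ matrix $E$ marking the entries that were drawn from $\varphi$.

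\begin{lemma}\label{shift}
Let $x$ be a row with mask $E$. Let $w_1,\dots,w_r$ be fixed vectors, and let $u_1,\dots,u_r\in\ran E$ depend only on $E$, all of norm at most one. For $\sum|t_l|\le1/2$, the joint law of $E$ and
\[
x+\sum_l t_l\,(w_l\cdot x)\,u_l
\]
is a smooth function of $t$ in the total variation norm. Its derivatives of any fixed order are bounded independently of $N$. At $t=0$ they have densities with respect to the original law that are bounded in $L^{3/2}$.
\end{lemma}

\begin{proof}
Condition on $E$ and on the unmarked entries, and let $\Phi=\prod_a\varphi(x_a)$ be the density of the marked ones. For $u\in\ran E$,
\[
\frac{\partial_u^m\Phi}{\Phi}=\sum_{|\alpha|=m}\frac{m!}{\alpha!}\,u^\alpha\prod_a\frac{\varphi^{(\alpha_a)}(x_a)}{\varphi(x_a)} .
\]
Terms whose multi-indices have different supports are orthogonal, and boundedly many multi-indices share a support. So the $L^2$ norm is at most $C|u|^m$. By polarisation the analogous bound holds for mixed directional derivatives.

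Put $V=\sum t_lu_lw_l^T$ and $u_l'=(I+V)^{-1}u_l\in\ran E$, so that $|u_l'|\le2$. For a test function $g$, integration by parts gives
\[
\partial_{t_{l_1}}\cdots\partial_{t_{l_m}}\int g(x+Vx)\,\Phi=(-1)^m\int g(x+Vx)\,\partial_{u'_{l_1}}\cdots\partial_{u'_{l_m}}\Big(\Phi\prod_{e=1}^m(w_{l_e}\cdot x)\Big).
\]
Expand by Leibniz' rule and remove the conditioning. All moments of $w_l\cdot x$ are bounded, so H\"older's inequality proves both bounds.
\end{proof}

\begin{proof}[Proof of Proposition \ref{apriori}]
We may truncate $f$ at $\pm N^3$. Let $Z$ be a matrix supported on $\Lambda$, with largest entry $|Z|$ in absolute value. We will choose a submatrix $X_0$ of $X$ consisting of rows, including all rows that meet $\Lambda$, and prove:
\begin{itemize}
\item[($*$)] W.o.p., the function $Z\mapsto\E[F(X+Z)\,|\,X_0]$ agrees on $|Z|\le\ell$, up to $CN^3\varepsilon^d$, with a polynomial of degree less than $d$ whose coefficients are $\mathcal O(N^3)$.
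\end{itemize}
This suffices. Indeed, $\E[F\,|\,X_\Lambda=x]=\E F(X+Z)$ with $Z=x-X_\Lambda$. Average the polynomial in ($*$) over the event on which ($*$) holds and $|X_\Lambda|\le\ell/2$. The result is a polynomial in $x$ with the required accuracy on $|x|\le\ell/2$, and the other values of $x$ contribute negligibly to the $L^2$ norm.

Set $\nu=N-k$, $n=\lceil N^{1/20}\rceil$ and $\rho=N^{0.41}$. Note that $\ell/\rho\le\varepsilon$.

\smallskip
\emph{Case 1: $\nu\ge n$.} We take $X_0=X$. Let $Y=XU$ and $B=U(Y^TY)^{-1}U^T$, and let $B_{(i)}$ be defined likewise without row $i$. We apply Lemma~\ref{gap}, and Lemma~\ref{resolvent} with $J=40\nu$. Since
\[
\Omega\le t(YY^T+t)^{-1},\qquad B\le(1+t\|B\|)\,U(Y^TY+t)^{-1}U^T,
\]
we obtain $\Omega_{ii}\prec\nu/N$, $\|B\|\prec N/\nu^2$ and $B_{aa}\prec1/\nu$. The last two bounds also hold for $B_{(i)}$. By the Sherman--Morrison formula and the independence of $x_i$ and $B_{(i)}$,
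\[
(XB)_{ia}=\Omega_{ii}\,x_i^TB_{(i)}e_a\prec\frac\nu N\Big(\frac N{\nu^3}\Big)^{1/2}\le N^{-1/2}.
\]
With $h=\nu/\sqrt N$ it follows that all entries of
\[
\cG=\begin{pmatrix}I&0\\0&U\end{pmatrix}\begin{pmatrix}hI&Y\\Y^T&0\end{pmatrix}^{-1}\begin{pmatrix}I&0\\0&U^T\end{pmatrix}=\begin{pmatrix}\Omega/h&XB\\BX^T&-hB\end{pmatrix}
\]
are $\prec N^{-1/2}$. For $\hat Z=\left(\begin{smallmatrix}0&Z\\Z^T&0\end{smallmatrix}\right)$ we have
\[
\cG(X+Z)=\cG(I+\hat Z\cG)^{-1},\qquad f(X+Z)=f(X)+\tfrac12\log\det(I+\hat Z\cG).
\]
As $\hat Z$ has boundedly many non-zero entries, w.o.p.\ these expressions are analytic for complex $|Z|\le\rho$. There $f$ and the entries of $\Omega$ change by at most one. Cauchy's estimates give ($*$).

\smallskip
\emph{Case 2: $\nu<n$.} Choose a set $\mathcal I$ of $\nu+n$ rows not meeting $\Lambda$, and let $X_0$ consist of the other $k-n$ rows. Put $Y_0=X_0U$ and
\[
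D=UY_0^T(Y_0Y_0^T)^{-1},
\]
with columns $w_l$. Let the columns of the $N\times n$ matrix $H$ be an orthonormal basis of $\ran U\cap\ker X_0$. Then
\begin{equation}\label{DH}
X_0D=I,\qquad DX_0\Pi=\Pi-HH^T .
\end{equation}
We claim that w.o.p., for all $a$ and $l$,
\begin{equation}\label{Dbounds}
|w_l|^2\le\frac2n,\quad \|D\|^2\le\frac{2N}n,\quad |H^Te_a|^2\le\frac{Cn}N,\quad |D^Te_a|\le C,\quad |D_{al}|\le\frac C{\sqrt N}.
\end{equation}
Indeed, $w_l=P_lx_l/|P_lx_l|^2$, where $P_l$ projects onto the $(n+1)$-dimensional subspace of $\ran U$ orthogonal to the other rows of $X_0$. So \eqref{HW} gives the first bound, which implies the second. Both $HH^T/t$ and $DD^T/(1+t\|D\|^2)$ are dominated by $U(Y_0^TY_0+t)^{-1}U^T$. Lemma~\ref{resolvent}(c) with $J=100n$ therefore gives the third and fourth bounds. The third bound with one row fewer reads $|P_le_a|^2\le Cn/N$, and this gives the fifth.

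Let $E_i$ be the mask of row $i\in\mathcal I$. The masks are independent of $H$. By \eqref{Dbounds} and Hoeffding's inequality, w.o.p.\ all entries of $H^TE_iH-c_0I$ are $\mathcal O(\ell\sqrt{n/N})$, and hence $H^TE_iH\ge c_0I/2$. Whenever this last inequality holds we put
\[
u_{ia}=-E_iH(H^TE_iH)^{-1}H^Te_a ,
\]
and otherwise $u_{ia}=0$. In the former case
\begin{equation}\label{u}
|u_{ia}|\le C\sqrt{n/N},\qquad H^T(e_a+u_{ia})=0,\qquad |D^T(e_a+u_{ia})|\le C .
\end{equation}

Regard $Z$ as a perturbation of $X_0$, and define
\[
Z'=(I+ZD)^{-1}Z,\qquad S=(I+DZ)^{-1}=I-DZ',\qquad V_i=\sum_{l,a}Z'_{la}\,u_{ia}w_l^T .
\]
The matrix $Z'$ is supported on the rows and columns that meet $\Lambda$. By \eqref{Dbounds} it is analytic for $|Z|\le c\sqrt N$, with $|Z'|\le2|Z|$. The matrix $S$ preserves $\ran U$, and $(X_0+Z)S=X_0$.

We now change variables in the rows $i\in\mathcal I$. Call the original rows $\tilde x_i$, and put $x_i=(I+V_i)\tilde x_i$. Let $\PP_Z$ be the joint law of the masks and the new rows, given $X_0$. For given masks and rows $x_i$, let $X$ be the matrix formed by $X_0$ and the $x_i$. Let $\tilde X(Z)$ be the matrix formed by $X_0+Z$ and the rows $\tilde x_i=(I+V_i)^{-1}x_i$. The conditional expectation in ($*$) equals
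\begin{equation}\label{cov}
\int F(\tilde X(Z))\,d\PP_Z .
\end{equation}

By Lemma~\ref{shift}, \eqref{u} and the product rule over at most $2n$ rows, the derivatives of $\PP_Z$ of order $m$ have norm at most $C(n\sqrt{n/N})^m\le C\rho^{-m}$ for real $|Z|\le\ell$. We may thus replace $\PP_Z$ in \eqref{cov} by its Taylor polynomial of degree less than $d$, at the cost $CN^3\varepsilon^d$. Its coefficients have $L^{3/2}$-bounded densities with respect to $\PP_0$, so events of negligible $\PP_0$-probability can then be discarded. Outside a negligible set of $X_0$ we may therefore assume \eqref{u} and
\begin{equation}\label{good}
|f(X)|\le N^2,\qquad \Omega_{ii}(X)\le Cn/N,\qquad |w_l\cdot x_i|\le\ell\qquad(i\in\mathcal I,\ \text{all }l),
\end{equation}
where the second bound comes from Lemma~\ref{resolvent}(b). It remains to show that under these conditions $F(\tilde X(Z))$ is analytic and bounded by $N^3$ for $|Z|\le\rho$. Multiplying the two Taylor expansions then gives ($*$).

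From the definitions,
\[
S^T\tilde x_i-x_i=-\sum_{l,a}Z'_{la}\,(w_l\cdot\tilde x_i)\,(e_a+u_{ia}).
\]
This vector is annihilated by $H^T$. By \eqref{DH} we get the identity
\begin{equation}\label{factor}
\tilde X(Z)\,SU=(I+\Gamma)\,XU .
\end{equation}
Here $\Gamma$ has non-zero entries only in the rows $i\in\mathcal I$ and the columns outside $\mathcal I$, and its $i$th row is $D^T(S^T\tilde x_i-x_i)$. In particular $\Gamma^2=0$. For $|Z|\le\rho$ we have $|x_i-\tilde x_i|\le\frac12\max_l|w_l\cdot\tilde x_i|$, and hence $|w_l\cdot\tilde x_i|\le2\ell$. By \eqref{u} the rows of $\Gamma$ have norm at most $C\ell\rho$.

Let the columns of $K$ be an orthonormal basis of $\ran\Omega(X)$, and put $K'=(I+\Gamma)^{-T}K=K-\Gamma^TK$. By \eqref{good},
\[
\|\Gamma^TK\|\le2n\cdot C\ell\rho\cdot\sqrt{n/N}=o(1).
\]
Finally, \eqref{factor}, $\det(I+\Gamma)=1$ and Jacobi's formula for complementary minors give
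\begin{align*}
\Omega(\tilde X(Z))&=K'(K'^TK')^{-1}K'^T,\\
f(\tilde X(Z))&=f(X)+\log\det(I+ZD)+\tfrac12\log\det(K'^TK').
\end{align*}
For $k=N$ the terms involving $K'$ are zero. Both expressions are analytic for $|Z|\le\rho$, and they differ from their values at $Z=0$ by $o(1)$ and $o(n)$ respectively. This completes the proof.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Expansion for a single Wigner matrix}\label{sec3}

We fix a large integer $m$ and restrict \eqref{interp} to $\delta:=\sqrt{1-s^2}\ge N^{-m}$. The density of $X$ is then a Schwartz function. Expressions such as $\E\,\partial^\alpha F$, with $\partial_{ia}=\partial/\partial x_{ia}$, are understood as pairings of this density with a tempered distribution. If $\kappa_r$ are the cumulants of $\xi$, those of the entries of $X$ are $s^r\kappa_r$ for $r\ge3$. For an integer $r_0\ge4$ put
\[
\chi(z)=\sum_{r=3}^{r_0}\frac{s^r\kappa_r}{(r-1)!}\,z^{r-1}.
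\]
In this section $i,j$ denote row indices, and $a,b,c$ column indices.

\begin{lemma}\label{calculus}
For an observable $F$ and a multi-index $\alpha$ of fixed order,
\begin{align}
|\E\,\partial^\alpha F|&\le CN^3\varepsilon^{|\alpha|},\label{c1}\\
\E[x_{ia}\partial^\alpha F]&=\E\big[(\partial_{ia}+\chi(\partial_{ia}))\partial^\alpha F\big]+\mathcal O(N^3\varepsilon^{r_0}),\label{c2}\\
\frac d{ds}\E f&=\sum_{r=3}^{r_0}\frac{s^{r-1}\kappa_r}{(r-1)!}\sum_{i,a}\E\,\partial_{ia}^rf+\mathcal O(N^5\varepsilon^{r_0}).\label{c3}
\end{align}
\end{lemma}

\begin{proof}
Let $\Lambda$ be the set of positions that occur, and let $\psi=\E[F\,|\,X_\Lambda]$. Each term in \eqref{c1} and \eqref{c2} is a linear functional of $\psi$. By Gaussian integration by parts in $G$, its norm on $L^2$ is at most $C\delta^{-C}$. The same is true for the contribution of each single position to \eqref{c3}. Taking $d$ large, we may therefore replace $\psi$ by the polynomial $\phi_d$ of Proposition~\ref{apriori}.

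On polynomials of bounded degree the $L^2$ norm controls the coefficients, by Definition~\ref{reg}(iii). Since $\|\phi_{e+1}-\phi_e\|_{L^2}\le CN^3\varepsilon^e$ for every fixed $e$, the coefficients of degree $e$ in $\phi_d$ are $\mathcal O(N^3\varepsilon^e)$. This gives \eqref{c1}. For polynomials, \eqref{c2} and \eqref{c3} are exact if the sums over $r$ are not truncated, as one sees by differentiating the moment generating function. The terms with $r>r_0$ are bounded by the coefficient estimate.
\end{proof}

We record averaged derivatives by symbols. A \emph{word} is an ordered product of letters $\theta_{ia}$ and $\omega_{ij}$, and its \emph{degree} is the number of letters $\theta$. A \emph{symbol} $T$ is a linear combination of words of bounded length, and $|T|_1$ is the sum of the absolute values of its coefficients. We define two linear functionals, which ignore the order of the letters:
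\begin{equation}
\fm\big(\theta^\alpha q(\omega)\big)=\E\,\partial^\alpha\big(q(\Omega)\big),\qquad \fl(\theta^\alpha)=\E\,\partial^\alpha f .
\end{equation}
The second is used only for words without $\omega$. Let $D_{ia}$ denote differentiation with respect to $\theta_{ia}$. Let $L_{ij}$ be the derivative at $t=0$ of the substitution
\[
(\theta,\omega)\mapsto(O\theta,O\omega O^T),\qquad O=\exp t(e_je_i^T-e_ie_j^T).
\]

\begin{lemma}\label{ward}
Let $T$ be a word, and let $\eta$ be a column of $\theta$, or a row or column of $\omega$. Up to errors $\mathcal O(N^5\varepsilon^{r_0})$,
\begin{align}
\fm(L_{ij}T)&=\fm\Big(\sum_a\big(\chi(\theta_{ia})\theta_{ja}-\chi(\theta_{ja})\theta_{ia}\big)T\Big),\label{left}\\
\fm\Big(\sum_i\theta_{ia}\eta_i\,T\Big)&=-\fm\Big(\sum_{i,c}\Pi_{ca}\,\eta_i\,D_{ic}T\Big)-\fm\Big(\sum_{i,c}\Pi_{ca}\,\eta_i\,\chi(\theta_{ic})T\Big).\label{right}
\end{align}
Both identities also hold for $\fl$, with $\eta_i=\theta_{ib}$, except that for the empty word $T=1$ the term $\Pi_{ab}$ is added to the right-hand side of \eqref{right}.
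\end{lemma}

\begin{proof}
Let $T=\theta^\alpha q(\omega)$. By Leibniz' rule and \eqref{c2}, multiplication by $x_{ia}$ underneath $\E\,\partial^\alpha$ amounts to applying
\begin{equation}\label{rule}
\theta_{ia}+\chi(\theta_{ia})+D_{ia}
\end{equation}
to $\theta^\alpha$. For orthogonal $O$ we have $\Omega(OX)=O\Omega(X)O^T$ and $f(OX)=f(X)$. Thus the vector field $\sum_a(x_{ia}\partial_{ja}-x_{ja}\partial_{ia})$ sends $q(\Omega)$ to $(L_{ij}q)(\Omega)$ and annihilates $f$, in the sense of distributions. Apply $\E\,\partial^\alpha$ and \eqref{rule}. The terms $\theta_{ia}\theta_{ja}$ cancel, and the terms with $D$ give $-L_{ij}\theta^\alpha$. This is \eqref{left}.

The substitution $X\mapsto X(I+t\Pi e_ae_b^T)$ leaves $\Omega$ unchanged and adds $\log(1+t\Pi_{ab})$ to $f$. Moreover $\Omega X\Pi=0$. Hence
\begin{equation}\label{three}
\begin{gathered}
\sum_{i,c}x_{ic}\Pi_{ca}\,\partial_{ib}\,q(\Omega)=0,\qquad \sum_{i,c}x_{ic}\Pi_{ca}\,\partial_{ib}f=\Pi_{ab},\\
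\sum_{i,c}x_{ic}\Pi_{ca}\,\Omega_{ji}\,q(\Omega)=0 .
\end{gathered}
\end{equation}
Again apply $\E\,\partial^\alpha$ and \eqref{rule}. Observables depend on $X$ only through $X\Pi$, so $\sum_c\theta_{ic}\Pi_{ca}$ can be replaced by $\theta_{ia}$. This gives \eqref{right} in all cases.
\end{proof}

To keep track of the dependence on $N$ and $k$ we use the following notion. Consider a product of Kronecker deltas and entries of $\theta,\omega,\Pi$, in which some indices are summed over $1,\dots,N$. A \emph{diagram expression} is a finite linear combination of such sums, of a form independent of $N$ and $k$, with coefficients in the ring
\[
\mathfrak R=\mathbb Q(N)[k,s,\kappa_3,\kappa_4,\ldots].
\]
A diagram expression without free indices and without $\theta,\omega,\Pi$ is an element of $\mathfrak R$.

If its column indices are held fixed, a word with $e$ row slots is a basis tensor of $(\R^N)^{\otimes e}$. Here each $\theta$ has one row slot and each $\omega$ has two. For a pairing $\pi$ of the slots, let $T_\pi$ be obtained from the word $T$ by giving each pair a common index and summing over these $e/2$ indices.

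\begin{lemma}\label{tensor}
Every word $T$ with $e$ row slots can be written as
\begin{equation}\label{decomp}
T=\sum_\pi c_\pi T_\pi+\sum_{i<j}L_{ij}T_{ij},\qquad |c_\pi|\le CN^{-e/2},\quad \sum_{i<j}|T_{ij}|_1\le C .
\end{equation}
The first sum is the average of $T$ over the orthogonal group, and is empty for odd $e$. The $T_{ij}=-T_{ji}$ consist of words that differ from $T$ only in their row indices. All $c_\pi$ and $T_{ij}$ are given by diagram expressions.
\end{lemma}

\begin{proof}
On $(\R^N)^{\otimes e}$ the Casimir operator is
\[
\cC=-\sum_{i<j}L_{ij}^2=e(N-1)+2\sum_{p<q}(\mathsf s_{pq}-\mathsf e_{pq}).
\]
Here $\mathsf s_{pq}$ exchanges two slots, and $\mathsf e_{pq}$ acts on them by $e_i\otimes e_j\mapsto\delta_{ij}\sum_le_l\otimes e_l$. Thus $\cC$ has norm at most $CN$ for $|\cdot|_1$. We recall two classical facts, valid for $N>2e$, see \cite{GW}. The kernel of $\cC$ is spanned by the pairing tensors. Its other eigenvalues are among the numbers $c_\lambda=\sum_l\lambda_l(\lambda_l+N-2l)$, where $\lambda$ is a non-empty partition of size at most $e$. For large $N$ these satisfy $c_\lambda\ge N/2$.

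The orthogonal projection onto the kernel is therefore
\[
\prod_\lambda(1-\cC/c_\lambda)=1-\cC\,g(\cC),
\]
where the polynomial $g$ has coefficients in $\mathbb Q(N)$ and $g(\cC)$ has norm at most $C/N$. Put $T_{ij}=-L_{ij}g(\cC)T$. Only $\mathcal O(N)$ of the $L_{ij}$ act non-trivially on a given word, which proves the bound on the $T_{ij}$. The $c_\pi$ are found by inverting the Gram matrix of the pairing tensors, as in \cite{CS}. This matrix has powers of $N$ as entries and equals $N^{e/2}(I+\mathcal O(1/N))$.
\end{proof}

For a polynomial $q$ in the entries of an $N\times N$ matrix we again write $|q|_1$ for the sum of the absolute values of its coefficients. We denote by $\overline q$ its mean at a uniformly distributed projection of rank $k$.

\begin{prop}\label{onestep}
Fix $A\ge1$. There are a polynomial $\Delta$ and a linear map $\cT$ on polynomials of bounded degree such that, uniformly over all projections $\Pi$ of rank $k$,
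\begin{align}
\E f(W)&=\sum_{l=N-k+1}^N\muG_l+\Delta(\Pi)+\mathcal O(N^{-A}),&|\Delta|_1&\le C,\label{o1}\\
\E\,q\big(I-\Omega(W)\big)&=\overline q+(\cT q)(\Pi)+\mathcal O(N^{-A}|q|_1),&|\cT q|_1&\le\frac CN|q|_1 .\label{o2}
\end{align}
The degrees of $\Delta$ and $\cT q$ are bounded. The polynomial $\Delta$ is a diagram expression without free indices, and $\overline q$ and $\cT q$ are such expressions whenever $q$ is. Moreover,
\begin{equation}\label{o3}
\Delta(\Pi)=-\frac{\kappa_4}{4N}\sum_a\Pi_{aa}^2+\mathcal O(N^{-1/2}),
\end{equation}
and $|\Delta|_1\le CN^{1-n}$ if $\kappa_r=0$ for $3\le r\le2n$.
\end{prop}

\begin{proof}
\emph{Step 1: the linear system.} Let $T$ be a word of degree $d$, and decompose it by \eqref{decomp}. Apply \eqref{left} to each $L_{ij}T_{ij}$. If $d$ is odd there are no further terms. If $d=0$, then $\fm(T_\pi)$ is a power of $\tr\Omega=N-k$. If $d\ge2$ is even, the slot of the first letter $\theta$ is paired with another slot. Then $T_\pi$ is a sum of $N^{e/2-1}$ symbols of the form $\sum_i\theta_{ia}\eta_iT'$, and we apply \eqref{right} to each of them. Extending linearly, we obtain
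\begin{equation}\label{system}
\fm(T)=\cB T+\fm(\cA T)+\mathcal O(N^5\varepsilon^{r_0}|T|_1),
\end{equation}
and likewise for $\fl$. For $\fm$, the scalar $\cB T$ is non-zero only in degree zero, where it is the mean of $T$ at a uniformly distributed projection of rank $N-k$. For $\fl$, it is non-zero only in degree two, where $\cB(\theta_{ia}\theta_{jb})=\delta_{ij}\Pi_{ab}/N$. Words of degree zero never arise for $\fl$. Both $\cA$ and $\cB$ preserve diagram expressions.

We have $\cA=\cA_0+\cA_1+\cA_2$, where $\cA_0$ and $\cA_1$ come from the first and second term on the right of \eqref{right}, and $\cA_2$ comes from \eqref{left}. We measure them in two ways. In the \emph{numerical} reading the entries of $\Pi$ are numbers, with $\sum_c|\Pi_{ca}|\le\sqrt N$. In the \emph{formal} reading they are indeterminates, and $|\cdot|_1$ sums over all coefficients. Counting terms and using \eqref{decomp} gives the following table.
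\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{c|c|c|c|c}
&acts on&change of degree&numerical norm&formal norm\\\hline
$\cA_0$&even $d\ge2$&$-2$&$C/N$&$C/N$\\
$\cA_1$&even $d\ge2$&$+1$ or more&$C\sqrt N$&$CN$\\
$\cA_2$&all $d$&$+3$ or more&$CN$&$CN$
\end{tabular}
\end{center}

\smallskip
\emph{Step 2: contraction.} In the numerical reading, give a word of degree $d$ the weight $\varepsilon^d$ if $d$ is even, and $\varepsilon^dN^{-3/20}$ if $d$ is odd. In the resulting weighted $\ell^1$ norm the three maps have norms at most $C$ times
\[
N^{-1}\varepsilon^{-2}=N^{-1/5},\qquad N^{1/2}\varepsilon N^{-3/20}=N^{-1/20},\qquad N\varepsilon^3N^{3/20}=N^{-1/20}.
\]
By \eqref{c1}, the functionals $\fm$ and $\fl$ have norm at most $CN^4$. We iterate \eqref{system} $n_0$ times, choosing first $n_0$ and then $r_0$ large in terms of $A$. This gives
\begin{equation}\label{solution}
\fm(T)=\sum_{l<n_0}\cB\cA^lT+\mathcal O(N^{-A-2}|T|_1),
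\end{equation}
and the same for $\fl$.

\smallskip
\emph{Step 3: size of the solution.} Let $\|\cdot\|$ be the weighted $\ell^1$ norm in which a word of degree $d$ has weight $N^{-\lceil d/2\rceil}$. The table shows:
\begin{itemize}
\item[(i)] $\cA$ and $\cB$ are bounded for $\|\cdot\|$, in both readings;
\item[(ii)] on words of degree zero $\cA$ has norm $\mathcal O(1/N)$, in both readings;
\item[(iii)] on words of even degree $\cA-\cA_0$ has numerical norm $\mathcal O(N^{-1/2})$.
\end{itemize}

Apply \eqref{solution} to $T=q(I-\omega)$. The term $l=0$ is $\overline q$. We define $\cT q$ as the sum of the other terms at $s=1$. By (i) and (ii), $|\cT q|_1\le C|q|_1/N$. Similarly, in view of \eqref{c3}, we define
\begin{equation}\label{Delta}
\Delta=\int_0^1\sum_{r=3}^{r_0}\frac{s^{r-1}\kappa_r}{(r-1)!}\sum_{l<n_0}\cB\cA^l\Big(\sum_{i,a}\theta_{ia}^r\Big)\,ds ,
\end{equation}
with the functional $\cB$ belonging to $\fl$. Since $\|\sum_{i,a}\theta_{ia}^r\|=N^{2-\lceil r/2\rceil}$, both bounds on $|\Delta|_1$ follow from (i).

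At $s=0$ we have $\E f(G)=\sum_{l>N-k}\muG_l$, by the Gram--Schmidt decomposition of a Gaussian matrix. To obtain \eqref{o1} and \eqref{o2} it remains to pass from $\delta=N^{-m}$ to $\delta=0$. The right-hand sides change by $\mathcal O(N^{-2m})$, times $|q|_1$ in \eqref{o2}, because they are polynomials in $s$ and the norm bounds hold for each coefficient. On the event $\|W^{-1}\|\le N^{m/3}$, $\|W\|+\|G\|\le N$, we have $|F(X)-F(W)|\le CN^{2-2m/3}$ for every observable. By \eqref{small} the complement has probability $\mathcal O(N^{2-m/3})$, and we use the Cauchy--Schwarz inequality there. For large $m$ all these errors are $\mathcal O(N^{-A})$.

\smallskip
\emph{Step 4: the leading term.} Put $\fl_0=\sum_l\cB\cA_0^l$. By (i), (iii) and \eqref{solution}, with $n_0$ and $r_0$ large,
\begin{equation}\label{l0}
\fl(T)=\fl_0(T)+\mathcal O(N^{-1/2}\|T\|)\qquad\text{for $T$ of degree 4 or 6}.
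\end{equation}
The terms $r\ge5$ in \eqref{Delta} are $\mathcal O(1/N)$.

For $r=4$, let $v=\sum_i\theta_{ia}^2$. The orthogonal average of $\theta_{ia}^4$ is $3v^2/(N(N+2))$. From \eqref{right} we find $\fl_0(v)=\Pi_{aa}$ and $\fl_0(v^2)=-2\Pi_{aa}\fl_0(v)$. Hence
\[
\fl(\theta_{ia}^4)=-\frac{6\,\Pi_{aa}^2}{N(N+2)}+\mathcal O(N^{-5/2}).
\]

For $r=3$ we have $\cA\theta_{ia}^3=\cA_2\theta_{ia}^3=\sum_bT^{b}+T'$, where $\|T'\|\le CN^{-3}$ and $|T^b|_1\le C$. Each word of $T^b$ has three letters from column $a$ and three from column $b$. Every application of $\cA_0$ or $\cB$ removes two letters and produces the entry of $\Pi$ labelled by their columns. Since three is odd, a factor $\Pi_{ab}$ must occur, and so $|\fl_0(T^b)|\le CN^{-3}|\Pi_{ab}|$. Together with \eqref{l0} this gives $\fl(\theta_{ia}^3)=\mathcal O(N^{-5/2})$.

Summing over $i,a$ and using $\int_0^1s^3\,ds/3!=1/24$, we arrive at \eqref{o3}.
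\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{From one factor to the Lyapunov spectrum:\\ Proof of Theorems \ref{main} and \ref{finiteM}}\label{sec4}

Let $\Pi_M$ be the projection onto the span of the first $k$ columns of $X_M\cdots X_1O$. The sum of the first $k$ logarithmic QR increments at step $M$ is $f(X_M)$, formed with $\Pi=\Pi_{M-1}$, and $\Pi_M=I-\Omega(X_M)$. Since $X_M$ is independent of $\Pi_{M-1}$, Proposition~\ref{onestep} with $A=n$ gives
\[
\sum_{j>N-k}\big(\mu_j^{[M]}-\muG_j\big)=\E\,\Delta(\Pi_{M-1})+\mathcal O(N^{-n}).
\]
If $M>n$ we can apply \eqref{o2} to the preceding $n$ factors in turn. The remaining polynomial $\cT^n\Delta$ is bounded on projections by $|\cT^n\Delta|_1\le CN^{-n}$. Therefore
\begin{equation}\label{Xi}
\sum_{j>N-k}\big(\mu_j^{[M]}-\muG_j\big)=\Xi_n(N,k)+\mathcal O(N^{-n}),\qquad \Xi_n=\sum_{l<n}\overline{\cT^l\Delta},
\end{equation}
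uniformly in $k$, $O$ and $M>n$. The main term depends neither on $M$ nor on $O$.

Next we identify it with the Lyapunov spectrum. Let $O$ be Haar distributed and independent of the factors, and let $U$ consist of its first $k$ columns. For a fixed invertible matrix $P$, let $V$ consist of its top $k$ right singular vectors. Then
\[
\log|\det V^TU|\le\frac12\log\det(U^TP^TPU)-\sum_{j>N-k}\log s_j(P)\le0 .
\]
The left-hand side has a finite mean that does not depend on $P$. The limit defining $\sum_{j>N-k}\mu_j$ also holds in mean, by the subadditive ergodic theorem. Taking the Ces\`aro limit in $M$ of \eqref{Xi}, at fixed $N$, we conclude that
\begin{equation}\label{sums}
\sum_{j>N-k}\big(\mu_j-\muG_j\big)=\Xi_n(N,k)+\mathcal O(N^{-n}).
\end{equation}
Subtracting \eqref{sums} from \eqref{Xi} and taking differences in $k$ proves Theorem~\ref{finiteM}.

Eq.~\eqref{sums} also holds for $k=0$. In that case $f=0$ and $\Omega=I$, so Proposition~\ref{apriori} is trivial and Section~\ref{sec3} applies as it stands.

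By Proposition~\ref{onestep}, $\Xi_n$ is a polynomial in $k$ and the cumulants, with coefficients rational in $N$. Substitute $k=yN$ and expand at $N=\infty$. The coefficient of each power of $N$ is a polynomial in $y$ and the cumulants. Since $|\Xi_n|\le C|\Delta|_1\le C$ for $y=0,1/N,\dots,1$, the coefficients of the positive powers vanish. Hence
\begin{equation}\label{Q}
\sum_{j>N-k}\big(\mu_j-\muG_j\big)=\sum_{r=0}^{n-1}N^{-r}P_r(k/N)+\mathcal O(N^{-n}),\qquad 0\le k\le N,
\end{equation}
with polynomials $P_r$. They do not depend on $n$, by uniqueness of such an expansion.

To find $P_0$, we use \eqref{o3}. For $M\ge1$, Eq.~\eqref{o2} gives
\[
\E(\Pi_M)_{aa}^2=\frac{k(k+2)}{N(N+2)}+\mathcal O(1/N),
\]
and therefore $P_0(y)=-\kappa_4y^2/4$.

Now subtract \eqref{Q} at $k=N-j$ from \eqref{Q} at $k=N-j+1$, with $n+1$ in place of $n$, and expand the polynomials around $1-j/N$. This gives \eqref{expansion} with
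\[
p_r(x)=\sum_{l=1}^r\frac1{l!}\,P_{r-l}^{(l)}(1-x),
\]
and in particular \eqref{p1}. If the moments up to order $2n$ are Gaussian, then $|\Delta|_1\le CN^{1-n}$. In this case $P_r=0$ for $r<n-1$, and so $p_r=0$ for $r<n$. This proves Theorem~\ref{main} for real entries. \qed

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Complex matrix elements}\label{sec5}

For $\beta=2$ the argument is the same, with the following changes.

In Section~\ref{sec2}, Gram matrices and projections are formed with adjoints, and rows are paired bilinearly with column vectors. Thus $u_{ia}=-E_i\bar H(H^TE_i\bar H)^{-1}H^Te_a$ and $K'=K-\Gamma^*K$. The density $\varphi$ is a product of two bumps, and Lemma~\ref{shift} is applied in real coordinates. Analyticity in $Z$ means analyticity in the independent variables $Z$ and $\bar Z$. Inequality \eqref{HW} remains valid. Its diagonal part is Bernstein's inequality, and its off-diagonal part is bounded by decoupling and comparison with Gaussians, which uses only the independence of distinct entries. All estimates of Section~\ref{sec2} are unchanged.

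In Section~\ref{sec3} we use letters $\theta_{ia}$ for $\partial/\partial\bar x_{ia}$ and $\bar\theta_{ia}$ for $\partial/\partial x_{ia}$, both of degree one. The $\kappa_r$ are replaced by the joint cumulants $\kappa_{p,q}$ of $\xi$ and $\bar\xi$. Since $\E\xi^2=0$, multiplication by $x_{ia}$ corresponds to
\[
\theta_{ia}+\chi(\theta_{ia},\bar\theta_{ia})+\partial/\partial\bar\theta_{ia},
\]
where $\chi$ contains only terms of degree at least two. The conjugate rule holds for $\bar x_{ia}$. The left symmetry is generated by the fields
\[
\sum_a\Big(x_{ia}\frac{\partial}{\partial x_{ja}}-\bar x_{ja}\frac{\partial}{\partial\bar x_{ia}}\Big),\qquad 1\le i,j\le N.
\]
The quadratic terms cancel again, so the analogue of \eqref{left} raises the degree by at least three. The relations \eqref{three} hold with $\partial_{ib}=\partial/\partial x_{ib}$, and with $\frac12\Pi_{ba}$ in place of $\Pi_{ab}$. They give \eqref{right} when $\eta$ is a column of $\bar\theta$ or a row of $\omega$.

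Words are now mixed tensors for the unitary group. The Casimir operator is $eN$ plus a signed sum of exchanges and contractions. Its eigenvalues have the form $aN+b$ with bounded integers $a,b$, where $a\ge1$ except on invariants. The invariants are spanned by the pairings of a holomorphic with an antiholomorphic slot \cite{GW,CS}. Lemma~\ref{tensor} follows as before. An invariant has equally many letters $\theta$ and $\bar\theta$, hence even degree, and each $\theta$ in it is paired with a column of $\bar\theta$ or a row of $\omega$. Thus the table in the proof of Proposition~\ref{onestep}, and Steps 2 and 3, are unchanged.

In Step 4 the cubic terms are estimated as before. The only quartic word with a non-zero unitary average is $\theta_{ia}^2\bar\theta_{ia}^2$. It enters $\Delta$ with coefficient $\kappa_{2,2}/4=\kappa_4/4$, and its average is $2v^2/(N(N+1))$, where $v=\sum_i\theta_{ia}\bar\theta_{ia}$. Now $\fl_0(v)=\frac12\Pi_{aa}$ and $\fl_0(v^2)=-\frac12\Pi_{aa}^2$. The contribution to $\Delta$ is therefore
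\[
-\frac{\kappa_4}{4(N+1)}\sum_a\Pi_{aa}^2 ,
\]
which gives \eqref{o3} with the same constant. Section~\ref{sec4} then applies, with $k(k+1)/(N(N+1))$ as the mean of $\Pi_{aa}^2$. This completes the proof of Theorems~\ref{main} and~\ref{finiteM}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\end{document}
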